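# STABILIZED ITERATED SENSITIVITIES: THE EXACT LOCAL CONTRACTION RATE UNDER SECOND ORDER CONDITIONS, WITHOUT CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Inexact Newton method with Iterated Sensitivities (INIS) of Quirynen, Gros and Diehl contracts locally at the larger of two rates, that of the underlying forward solver and that of the Hessian approximation. Their theorem needs linearly independent constraint gradients and, for inequalities, strict complementarity. This paper removes both requirements by adding a slowly vanishing dual stabilization. We assume that the Jacobian of the forward problem and its approximation are invertible, that the approximations are continuous, and that the exact and approximate Hessians are positive on the critical cone. The rate is then the maximum of the forward rate and a singular value of the Hessian error constrained to that cone. If this number is below one, it is the exact worst-case local R-linear rate. If it is above one, the iteration is unstable. When the multiplier is unique, the same holds without stabilization. Among monotone rules based on the residual, slow vanishing is necessary for the result. An adjoint-free variant, which still needs a good initial multiplier, attains the same primal rate on nonlinear programs.

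**Key words.** Newton-type methods, Degenerate constraints, Stabilized SQP, Local convergence

**AMS subject classifications.** 49M15, 90C30, 90C55

## 1. Introduction.

We study the local behavior of inexact Newton-type methods for the Nonlinear Program (NLP)

$$\min_{z,w}\ f(z,w)\quad\text{s.t.}\quad g(z,w)=0,\quad h_i(z,w)=0\ \ (i\in\mathcal E),\quad h_i(z,w)\le 0\ \ (i\in\mathcal I), \tag{1}$$

in the variables $y=(z,w)\in\mathbb R^{n_z}\times\mathbb R^{n_w}$, with $n_z,n_w\ge1$. All functions are twice continuously differentiable, and the Jacobian $g_z$ is square and invertible. Solving $g(z,w)=0$ for $z$ is called the *forward problem*. In applications such as direct optimal control, one has a cheap solver for it of the form

$$\Delta z=-M^{-1}g(z,w),\qquad M\approx g_z. \tag{2}$$

Its contraction rate is the spectral radius $\kappa_{\rm F}=\rho(I-M^{-1}g_z)$, evaluated at the solution.

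An optimization method that simply replaces $g_z$ by $M$ may diverge even if $\kappa_{\rm F}<1$ [2]. Quirynen, Gros and Diehl [18] resolved this by iterating also on the sensitivity matrix $g_z^{-1}g_w$. Their INIS method has the rate $\max(\kappa_{\rm F},\rho(\tilde H_Z^{-1}H_Z-I))$, where $H_Z$ is the reduced Hessian and $\tilde H_Z$ its approximation. The proof computes the eigenvalues of an iteration matrix. It relies on the linear independence constraint qualification (LICQ), and it covers inequalities only when strict complementarity fixes the active set. Both conditions can fail in practice, for example in the presence of state constraints.

The later exact rate results for Sequential Quadratic Programming (SQP) in [7, 15] make the same two assumptions. Without strict complementarity, Bonnans [3] proved fast convergence of exact SQP for a unique multiplier. Linear convergence with inexact derivatives is known under strong regularity [20] or a unique multiplier [17]. These results require the derivative error to be small relative to a stability constant of the problem, so they do not recover $\kappa_{\rm F}$.

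Nonunique multipliers are treated by the stabilized SQP method of Wright [21]. Hager [8] removed the constraint qualification from its analysis and also considered larger and fixed stabilization parameters. Fernández and Solodov [6] showed that the second order sufficient condition (SOSC) is enough, and further developments can be found in [5, 10, 12, 22]. That theory uses exact constraint Jacobians. We are not aware of an exact rate for degenerate problems when the Jacobian error persists at the solution.

**1.1. Contributions and Outline.** Our main result, Theorem 8, extends the rate formula of [18, Corollary 8] to problems with no constraint qualification on $h$ and no strict complementarity. Suppose that the Hessian $H$ of the Lagrangian and its approximation $\tilde H$ are positive on the critical cone $\mathcal C$, and that $M$ and $\tilde H$ are continuous. A stabilized INIS iteration is then governed by

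$$\kappa^\star=\max(\kappa_{\rm F},\kappa_{\rm H}),\qquad \kappa_{\rm H}=\max\big\{p^\top(\tilde H-H)p'\ :\ p,p'\in\mathcal C,\ \ p^\top\tilde Hp\le1,\ \ p'^\top\tilde Hp'\le1\big\}. \tag{3}$$

For $\kappa^\star<1$ we prove matching upper and lower bounds on the local R-linear rate, and for $\kappa^\star>1$ we prove instability. If the multiplier is unique, the theorem also applies to the original method.

The form of the stabilization is Wright's, but its size has to be different. The usual choice, proportional to the residual, can prevent the multipliers from converging. Proposition 10 shows that a monotone rule works for all problems exactly when it tends to zero more slowly than every power of the residual.

In addition, Theorem 11 obtains the primal rate (3) without adjoint derivatives of $g$, provided that a good initial multiplier is available. The adjoint-free scheme of [18] needs no multiplier, but its rate result holds only for Quadratic Programs (QPs).

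Section 2 recalls INIS and shows how it behaves on degenerate problems. Section 3 introduces and analyzes the stabilized method. Section 4 treats the adjoint-free variant, and Section 5 concludes.

## 2. Newton-Type Optimization at Degenerate Solutions.

Let $\mathcal L(y,\lambda)=f+\mu^\top g+\nu^\top h$ with $\lambda=(\mu,\nu)$, and let $H=\nabla_y^2\mathcal L$. We write $|\cdot|$ for the Euclidean norm and $\Pi_K$ for the projection onto a closed convex set $K$. Define

$$K=\{t:\ t_{\mathcal E}=0,\ t_{\mathcal I}\le0\},\qquad K^\circ=\{\nu:\ \nu_{\mathcal I}\ge0\}.$$

The notation $t\perp\nu$ means that $t\in K$, $\nu\in K^\circ$ and $\nu^\top t=0$. The Karush-Kuhn-Tucker (KKT) conditions are $\nabla_y\mathcal L=0$, $g=0$ and $h\perp\nu$.

Fix a KKT point $(y^\star,\lambda^\star)$. Put $h^\star=h(y^\star)$ and let $\Lambda$ be the set of all multipliers at $y^\star$. We split the constraints into

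$$\mathcal J=\mathcal E\cup\{i\in\mathcal I:\nu_i^\star>0\},\qquad \mathcal I_0=\{i\in\mathcal I:\nu_i^\star=h_i^\star=0\},\qquad \mathcal I_-=\{i\in\mathcal I:h_i^\star<0\}.$$

With derivatives taken at $y^\star$, the critical cone is

$$\mathcal C=\{p:\ g_yp=0,\ (h_yp)_{\mathcal J}=0,\ (h_yp)_{\mathcal I_0}\le0\}.$$

It consists of the linearized feasible directions orthogonal to $\nabla f(y^\star)$, so it is the same for all multipliers.

ASSUMPTION 1. *The matrix $M(y)$ and the symmetric matrix $\tilde H(y,\lambda)$ are continuous near $(y^\star,\lambda^\star)$. At that point, $g_z$ and $M$ are invertible, and every $p\in\mathcal C\setminus\{0\}$ satisfies $p^\top Hp>0$ (SOSC) and $p^\top\tilde Hp>0$.*

The assumption then also holds at $(y^\star,\lambda)$ for every $\lambda\in\Lambda$ near $\lambda^\star$. Let $\kappa_{\rm H}(\lambda)$ be the maximum in (3), with both Hessians evaluated at $(y^\star,\lambda)$. It is continuous near $\lambda^\star$ by compactness. We put

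$$\kappa(\lambda)=\max(\kappa_{\rm F},\kappa_{\rm H}(\lambda)),\qquad \kappa_{\rm H}=\kappa_{\rm H}(\lambda^\star),\qquad\kappa^\star=\kappa(\lambda^\star).$$

We use two known error bounds. *Hoffman's bound* [11] states that the distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times the violation of the system at that point. The constant depends only on the coefficient matrix. The second bound [9, 12] states that under SOSC there is a constant $C$ such that

$$|y-y^\star|+\operatorname{dist}(\lambda,\Lambda)\le C\big(|\nabla_y\mathcal L(y,\lambda)|+|g(y)|+|h(y)-\Pi_K(h(y)+\nu)|\big) \tag{4}$$

for all $(y,\lambda)$ near $(y^\star,\lambda^\star)$. It needs no constraint qualification.

**2.1. The INIS Iteration.** An iterate is a triple $X=(y,\lambda,D)$, where $D$ approximates $D^\star=g_z(y^\star)^{-1}g_w(y^\star)$. We write $X^\star=(y^\star,\lambda^\star,D^\star)$. With all functions evaluated at $X$, set

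$$\tilde Z=\begin{bmatrix}-D\\ I\end{bmatrix},\qquad \Delta y_0=\begin{bmatrix}-M^{-1}g\\0\end{bmatrix},\qquad \Delta y=\Delta y_0+\tilde Z\Delta w.$$

In its SQP form, the INIS update $X^+=X+\Delta X$ of [18, Algorithm 2] is defined by

$$\tilde Z^\top\big(\nabla_y\mathcal L+\tilde H\Delta y+h_y^\top\Delta\nu\big)=0, \tag{5a}$$

$$h+h_y\Delta y\ \perp\ \nu+\Delta\nu, \tag{5b}$$

$$\Delta\mu=-\begin{bmatrix}M^{-\top}&0\end{bmatrix}\big(\nabla_y\mathcal L+\tilde H\Delta y+h_y^\top\Delta\nu\big), \tag{5c}$$

$$\Delta D=-M^{-1}(g_zD-g_w). \tag{5d}$$

THEOREM 2 (Quirynen, Gros and Diehl [18, Theorem 7 and Corollary 8]). *Let $\mathcal I=\emptyset$ and let LICQ and SOSC hold. Let the functions and approximations be sufficiently smooth, and let the linear system (5) be nonsingular at $X^\star$. Then the iteration matrix at $X^\star$ has the spectral radius $\max(\kappa_{\rm F},\rho(\tilde H_Z^{-1}H_Z-I))$, where $H_Z$ and $\tilde H_Z$ are the restrictions of $H$ and $\tilde H$ to the subspace $\mathcal C$.*

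This spectral radius can be below one only if $\tilde H_Z$ is positive definite, since otherwise $\tilde H_Z^{-1}H_Z$ has a negative eigenvalue. The condition on $\tilde H$ in Assumption 1 therefore excludes no contractive case of Theorem 2.

**2.2. Three Motivating QP Examples.** In each example, $z$ is scalar, $g=z$, $M=2/3$ and $D=0$. Thus $z^+=-z/2$ and $\kappa_{\rm F}=1/2$. The solution is $y^\star=0$, and Assumption 1 holds.

*Example A: no step exists.* Take $f=w^2/2$, the redundant equality $h=z=0$, and $\tilde H=H$. Condition (5b) demands $z^+=0$, which is impossible for $z\ne0$.

*Example B: the multipliers oscillate.* Take $f=-w$, the inequalities $w+z\le0$ and $w-z\le0$, and $\tilde H=H=0$. The Mangasarian-Fromovitz constraint qualification holds, and $\nu^\star=(\frac12,\frac12)$ is strictly complementary. Nevertheless, (5) gives $\nu^+=(1,0)$ if $z^+>0$ and $\nu^+=(0,1)$ if $z^+<0$. Starting from any $z\neq0$, the multipliers alternate forever.

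*Example C: no active set predicts the rate.* Take $w\in\mathbb R^2$, the constraints $w\ge0$, $\tilde H=I$, and

$$f=\tfrac12w^\top(I-S)w,\qquad S=\begin{bmatrix}-2&3/4\\3/4&-2\end{bmatrix}.$$

LICQ holds, but $\nu^\star=0$. If two, one or none of the inequalities are treated as equalities, Theorem 2 gives the rate $1/2$, $2$ or $11/4$. The actual iteration is $w^+=\max(0,Sw)$. Started on a positive coordinate axis, it alternates between the two axes and contracts at the rate $3/4$.

## 3. Stabilized Inexact Newton with Iterated Sensitivities.

We measure the quality of an iterate by the reduced residual

$$\sigma=|\tilde Z^\top\nabla_y\mathcal L|+|g|+|h-\Pi_K(h+\nu)|+|g_zD-g_w|. \tag{6}$$

Following [21], we replace (5b) by

$$h+h_y\Delta y-\varepsilon\Delta\nu\ \perp\ \nu+\Delta\nu. \tag{7}$$

The forward constraints are not stabilized, so the solver (2) is used unchanged.

DEFINITION 3. *A function $\varphi:(0,\infty)\to(0,\infty)$ is slowly vanishing if $\varphi(\sigma)\to0$ and $\sigma^\beta/\varphi(\sigma)\to0$ as $\sigma\downarrow0$, for every $\beta>0$.*

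An example is $\varphi(\sigma)=1/\log(2+1/\sigma)$. We analyze two cases together:

- **(S)** $\varepsilon=\varphi(\sigma)$ with $\varphi$ slowly vanishing, and $\Lambda$ is arbitrary.
- **(U)** $\varepsilon=0$, which is the original method, and $\Lambda=\{\lambda^\star\}$.

**3.1. Implementation.** Consider the subproblem

$$\begin{aligned}\min_{\Delta w,\,\nu^+}\quad&\nabla_y\mathcal L(y,\mu,0)^\top\Delta y+\tfrac12\Delta y^\top\tilde H\Delta y+\tfrac\varepsilon2|\nu^+|^2\\ \text{s.t.}\quad&h+h_y\Delta y-\varepsilon(\nu^+-\nu)\in K,\qquad|\Delta w|\le r,\end{aligned} \tag{8}$$

with a fixed radius $r>0$. Without the norm bound it is a QP, whose KKT conditions are (5a) and (7). For $\varepsilon=0$ the variable $\nu^+$ drops out of (8) and is defined as a multiplier instead.

A solution of (5a) and (7) with $|\Delta w|\le r$ is called an *admissible step*. It is a *minimizing step* if it also solves (8) globally. For $\sigma=0$ we take $\Delta w=0$ and $\Delta\nu=0$, and count this as a minimizing step. A *run* is a sequence $(X_k)$ generated by Algorithm 1.

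---

**Algorithm 1** Stabilized INIS step.

**Input:** $X=(y,\lambda,D)$ and the approximations $M(y)$, $\tilde H(y,\lambda)$.

1. Evaluate $g_zD-g_w$, the residual $\sigma$ and the parameter $\varepsilon$.
2. Compute an admissible step $(\Delta w,\Delta\nu)$ and set $\Delta z=-M^{-1}g-D\Delta w$.
3. Compute $\Delta\mu$ from (5c) and $\Delta D$ from (5d).

**Output:** $X^+=X+\Delta X$.

---

The derivative evaluations and the solves with $M$ are those of the original method. The radius $r$ only serves to exclude remote stationary points of nonconvex subproblems. If $\tilde Z^\top\tilde H\tilde Z$ is positive definite, then $\Delta w$ is unique. By Lemma 5 below, every solution of (5a) and (7) is then a minimizing step for $X$ near $X^\star$.

**3.2. Analysis of One Iteration.** Throughout this subsection, Assumption 1 holds, we are in case (S) or (U), and $X$ is sufficiently close to $X^\star$. The symbols $\lesssim$, $O(\cdot)$ and $C$ refer to constants that depend neither on $X$ nor on the step. The symbol $o(\cdot)$ refers to $X\to X^\star$, uniformly in the step.

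With all matrices evaluated at $(y^\star,\lambda^\star)$, define

$$Z=\begin{bmatrix}-D^\star\\ I\end{bmatrix},\qquad A=h_yZ,\qquad B=Z^\top\tilde HZ,\qquad S=Z^\top(\tilde H-H)Z.$$

Then $\mathcal C=Z\mathcal P$, where $\mathcal P=\{v:A_{\mathcal J}v=0,\ A_{\mathcal I_0}v\le0\}$. For $v\in\mathcal P$ and $x\in\mathbb R^{n_w}$, put

$$q(v)=(v^\top Bv)^{1/2},\qquad \psi(x)=\max\{v^\top Sx:\ v\in\mathcal P,\ q(v)\le1\}.$$

On $\mathcal P$, the function $q$ is comparable to $|\cdot|$. The function $\psi$ is continuous and positively homogeneous, and $\kappa_{\rm H}=\max\{\psi(x):x\in\mathcal P,\ q(x)\le1\}$.

Let $m(\nu)$ be the solution $\mu$ of $\nabla_z\mathcal L(y^\star,\mu,\nu)=0$, which is affine in $\nu$. Then $\Lambda=\{(m(\nu),\nu):\nu\in\Lambda_\nu\}$, where

$$\Lambda_\nu=\{\nu\in K^\circ:\ \nu_{\mathcal I_-}=0,\ A^\top\nu=A^\top\nu^\star\}.$$

For the current iterate, let $\hat\nu=\Pi_{\Lambda_\nu}\nu$, $\hat\mu=m(\hat\nu)$ and $\hat\lambda=(\hat\mu,\hat\nu)$. We work with

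$$x=w-w^\star,\qquad u=w^+-w^\star,\qquad \xi=\nu^+-\hat\nu,\qquad e=|y-y^\star|+|\nu-\hat\nu|+|D-D^\star|.$$

Note that $e$ does not contain the error in $\mu$. Put $\omega=\varepsilon$ in case (S) and $\omega=1$ in case (U). Finally, put

$$\pi=|g(y)|+\eta(X)\,e,$$

where the function $\eta=o(1)$ is nonnegative and may be enlarged finitely many times in the proofs. In particular, $\pi\lesssim e$.

The next lemma shows that $\sigma=0$ implies $e=0$. In that situation the step estimates are trivial, with $e/\omega$ read as zero, so we assume $\sigma>0$ when deriving them.

LEMMA 4. *We have $e\lesssim\sigma$, $\varepsilon=o(1)$, and $e/\omega\lesssim e^{1-\beta}$ for each fixed $\beta\in(0,1)$. Conditions (5a) and (7) take the form*

$$\tilde Bu+\tilde A^\top\xi=b,\qquad t:=h^\star+\tilde Au+c-\varepsilon\xi\ \perp\ \hat\nu+\xi. \tag{9}$$

*The constraints of (8) are $t\in K$ and $|u-x|\le r$. Up to a constant, its objective is*

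$$Q(u,\xi)=\tfrac12u^\top\tilde Bu-b^\top u-\hat\nu^\top t+\tfrac\varepsilon2|\xi|^2. \tag{10}$$

*The data satisfy*

$$\tilde B=B+o(1),\qquad\tilde A=A+O(e),\qquad b=Sx+O(\pi),\qquad c=O(\pi). \tag{11}$$

*Proof.* Let $\mu'$ solve $\nabla_z\mathcal L(y,\mu',\nu)=0$, so that $\mu'=\mu^\star+o(1)$. Since $g_y\tilde Z=g_w-g_zD$,

$$|\nabla_y\mathcal L(y,\mu',\nu)|=|\tilde Z^\top\nabla_y\mathcal L(y,\mu',\nu)|\le|\tilde Z^\top\nabla_y\mathcal L(y,\lambda)|+|g_y\tilde Z|\,|\mu'-\mu|\lesssim\sigma.$$

The bound (4) at $(y,\mu',\nu)$ gives $|y-y^\star|+|\nu-\hat\nu|\lesssim\sigma$. Together with

$$g_zD-g_w=g_z(D-D^\star)+O(|y-y^\star|), \tag{12}$$

this proves $e\lesssim\sigma$. In case (S), $\sigma=o(1)$ yields $\varepsilon=o(1)$ and $\varepsilon\ge\sigma^\beta\gtrsim e^\beta$. In case (U) the claims on $\varepsilon$ and $\omega$ are immediate.

Substituting $\Delta w=u-x$ and $\nu^+=\hat\nu+\xi$ gives (9) and (10), with $\tilde B=\tilde Z^\top\tilde H\tilde Z$, $\tilde A=h_y\tilde Z$ and

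$$\begin{aligned}b&=\tilde Bx-\tilde Z^\top\big(\nabla_y\mathcal L(y,\hat\lambda)+\tilde H\Delta y_0\big)+(g_zD-g_w)^\top(\mu-\hat\mu),\\ c&=h(y)-h^\star-\tilde Ax+h_y\Delta y_0+\varepsilon(\nu-\hat\nu).\end{aligned}$$

Expanding $g$ at $y^\star$ gives $y-y^\star=Zx+O(|g|+e^2)$. Since $\hat\lambda\in\Lambda$ and $\hat\lambda=\lambda^\star+o(1)$, we have $\nabla_y\mathcal L(y,\hat\lambda)=H(y^\star,\lambda^\star)(y-y^\star)+o(e)$. Moreover, $\Delta y_0=O(|g|)$, and the last terms of $b$ and $c$ are both $o(e)$. This proves (11). ∎

The perturbation $c$ is of first order in the error, whereas with exact Jacobians it would be of higher order. It can move the multiplier by an amount of order $e/\varepsilon$. The next lemma shows that the factor $1/\varepsilon$ affects neither the primal step nor the distance to $\Lambda_\nu$. Combining monotonicity with Hoffman's bound, as its proof does, is a familiar technique for degenerate KKT systems [6, 8, 9].

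LEMMA 5. *There is $\bar r>0$ with the following property. For each $r\in(0,\bar r]$ and $X$ close enough to $X^\star$, every admissible step satisfies*

$$|\xi|\lesssim e/\omega,\qquad\operatorname{dist}(u,\mathcal P)\lesssim\pi,\qquad|u|+\operatorname{dist}(\nu^+,\Lambda_\nu)\lesssim|x|+\pi, \tag{13a}$$

$$u^\top Bu\le u^\top Sx+C(|x|+\pi)\pi. \tag{13b}$$

*A minimizing step exists, and every minimizing step also satisfies*

$$\tfrac12u^\top Bu-u^\top Sx\le-\tfrac12\psi(x)^2+Ce\pi. \tag{14}$$

*Proof. Step 1: growth.* Comparing $u$ with $\Pi_{\mathcal P}u$ and using Assumption 1, we find $\alpha>0$ such that

$$u^\top Bu\ge\alpha|u|^2-C|u|\operatorname{dist}(u,\mathcal P)\qquad\text{for all }u. \tag{15}$$

Let $(u,\xi)$ be feasible for (8), so that $|u|\le2\bar r$. Put

$$\delta=t-h^\star-Au=c-\varepsilon\xi+(\tilde A-A)u.$$

Each term $-\hat\nu_it_i$ is nonnegative, and $\hat\nu_i\ge\nu_i^\star/2>0$ for $i\in\mathcal J\cap\mathcal I$. Hoffman's bound therefore gives $\operatorname{dist}(u,\mathcal P)\lesssim|\delta|-\hat\nu^\top t$. By (11) and (15),

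$$u^\top\tilde Bu\ge(\alpha-o(1))|u|^2-C|u|(|c|+\varepsilon|\xi|)+2C\bar r\,\hat\nu^\top t.$$

Choose $\bar r$ so small that $2C\bar r\le1$, and that $h_i^\star+A_iu\le h_i^\star/2$ whenever $i\in\mathcal I_-$ and $|u|\le2\bar r$. Young's inequality and $\varepsilon=o(1)$ give

$$u^\top\tilde Bu-\hat\nu^\top t+\varepsilon|\xi|^2\ge\tfrac\alpha2|u|^2+\tfrac\varepsilon2|\xi|^2-C|c|^2. \tag{16}$$

*Step 2: admissible steps are small.* Multiply the first equation in (9) by $u^\top$, and use $(\nu^+)^\top t=0=\hat\nu^\top h^\star$. This gives

$$u^\top\tilde Bu-\hat\nu^\top t+\varepsilon|\xi|^2=b^\top u+c^\top\xi+(\nu^+)^\top h^\star\le b^\top u+c^\top\xi. \tag{17}$$

Since $|b|+|c|\lesssim e$, the inequalities (16) and (17) imply

$$|u|^2+\varepsilon|\xi|^2\lesssim e^2+e|\xi|.$$

In case (S), Young's inequality turns this into $|u|^2+\varepsilon|\xi|^2\lesssim e^2/\varepsilon$.

In case (U), the choice of $\bar r$ gives $t_{\mathcal I_-}<0$, and hence $\nu^+_{\mathcal I_-}=0$. Hoffman's bound for $\Lambda_\nu=\{\nu^\star\}$ yields $|\xi|\lesssim|A^\top\xi|\lesssim|u|+|b|+e|\xi|$. Therefore

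$$|\xi|\lesssim|u|+|b|\qquad\text{in case (U)}. \tag{18}$$

In both cases we conclude that $|u|+|\xi|\lesssim e/\omega=o(1)$. Thus $\nu^+=\nu^\star+o(1)$ and $t=h^\star+o(1)$. Complementarity forces $t_{\mathcal J}=0$ and $\nu^+_{\mathcal I_-}=0$.

*Step 3: the remaining bounds in (13).* By (17), $\varepsilon|\xi|^2\lesssim|u|^2+e^2+|c||\xi|$. Multiplying by $\varepsilon$ gives

$$\varepsilon|\xi|\lesssim|c|+\sqrt\varepsilon\,(|u|+e).$$

Also, $(\tilde A-A)^\top\xi=o(e)$ by Step 2. Hence $\delta'=Bu+A^\top\xi-Sx$ and $\delta$ satisfy

$$\zeta:=|\delta|+|\delta'|\lesssim\pi+o(1)|u|.$$

Let $\nu'=\Pi_{\Lambda_\nu}\nu^+$. Two applications of Hoffman's bound give

$$\operatorname{dist}(u,\mathcal P)\lesssim\zeta,\qquad|\nu^+-\nu'|\lesssim|A^\top\xi|\lesssim|u|+|x|+\zeta.$$

We have $A^\top\xi=A^\top(\nu^+-\nu')$ and

$$(\nu^+-\nu')^\top(t-h^\star)=-(\nu^+)^\top h^\star-\nu'^\top t\ge0.$$

Consequently,

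$$u^\top Bu=u^\top Sx+u^\top\delta'-(\nu^+-\nu')^\top(t-h^\star-\delta)\le u^\top Sx+C(|u|+|x|+\zeta)\zeta.$$

With (15) this gives $|u|\lesssim|x|+\zeta$. Absorbing the term $o(1)|u|$, we obtain $|u|\lesssim|x|+\pi\lesssim e$, and then $\zeta\lesssim\pi$. All of (13) follows.

*Step 4: feasible points in case (U).* Uniqueness of the multiplier implies that $A_{\mathcal J}$ has full row rank, and that some $p$ satisfies $A_{\mathcal J}p=0$ and $A_{\mathcal I_0}p<0$; compare [14]. Indeed, otherwise Motzkin's theorem of the alternative gives a vector $d\ne0$ with $A^\top d=0$, $d_{\mathcal I_0}\ge0$ and $d_{\mathcal I_-}=0$. Adding a small positive multiple of $d$ to $\nu^\star$ would give a second element of $\Lambda_\nu$.

The pseudoinverse $\tilde A_{\mathcal J}^\dagger$ is therefore a bounded right inverse, and $\tilde p=p-\tilde A_{\mathcal J}^\dagger\tilde A_{\mathcal J}p=p+O(e)$. Given $v\in\mathcal P$ with $|v|\lesssim e$, put $c'=c+(\tilde A-A)v$ and

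$$u'=v-\tilde A_{\mathcal J}^\dagger c'_{\mathcal J}+C|c'|\,\tilde p=v+O(\pi).$$

For $C$ large enough, $u'$ is feasible and its slack $t'$ vanishes on $\mathcal J$. Since $\hat\nu=\nu^\star$ in this case,

$$Q(u',\cdot)=\tfrac12v^\top Bv-v^\top Sx+O(e\pi). \tag{19}$$

*Step 5: existence.* There is a feasible point with $Q=o(1)$. In case (U), take $v=0$ in Step 4. In case (S), take $(u,\xi)=(0,c/\varepsilon)$, for which $Q=|c|^2/(2\varepsilon)$.

By (16), all feasible points satisfy $2Q\ge\frac\alpha4|u|^2+\frac\varepsilon2|\xi|^2-Ce^2$. A global minimizer therefore exists, and it has $u=o(1)$. The norm bound in (8) is inactive there and the other constraints are linear, so the KKT conditions (9) hold.

*Step 6: proof of (14).* Minimizing along rays shows that $\frac12v^\top Bv-v^\top Sx$ has the minimum $-\frac12\psi(x)^2$ over $\mathcal P$. It is attained at some $v$ with $q(v)=\psi(x)\lesssim e$. In case (U), we compare the minimizing step with (19) and obtain (14).

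In case (S), the system $(Au_0+\delta)_{\mathcal J}=0$, $(Au_0+\delta)_{\mathcal I_0}\le0$ is solved by $u_0=u$. By Hoffman's bound it also has a solution with $|u_0|\lesssim|\delta|\lesssim\pi$. Put

$$u'=v+u_0,\qquad\xi'=\xi+\varepsilon^{-1}(\tilde A-A)(u'-u).$$

The corresponding slack is $t'=h^\star+Au'+\delta$. It lies in $K$ and vanishes on $\mathcal J$. Since $t'-t=A(u'-u)$ and $A^\top\hat\nu=A^\top\nu^\star$,

$$\hat\nu^\top(t'-t)=\nu^{\star\top}(t'-t)=0.$$

Furthermore, $\varepsilon(|\xi'|^2-|\xi|^2)=O(e^2|\xi|+e^4/\varepsilon)=o(e^2)$. The inequality $Q(u,\xi)\le Q(u',\xi')$ and (11) now give (14). ∎

The next lemma takes the place of the determinant factorization in [18]. At $y^\star$, let $F=I-M^{-1}g_z$ and $N=I-g_zM^{-1}$. The matrices $F$, $N$ and $N^\top$ all have the spectral radius $\kappa_{\rm F}$.

Given $\tau>0$, choose norms on the three relevant spaces in which multiplication by these matrices has operator norm at most $\kappa_{\rm F}+\tau$. We denote all three norms by $\|\cdot\|$. Define the adjoint error $a=\mu-m(\nu)$ and

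$$s_1=\|g(y)\|,\quad s_2=\operatorname{dist}(x,\mathcal P),\quad s_3=q(\Pi_{\mathcal P}x),\quad s_4=\operatorname{dist}(\nu,\Lambda_\nu),\quad s_5=\|D-D^\star\|.$$

Since $y\mapsto(g(y),w)$ is a local diffeomorphism, $s_1+\dots+s_5$ is comparable to $e$.

LEMMA 6. *Every admissible step satisfies*

$$g(y^+)=(N+o(1))\,g(y)+O(e^2),\qquad|\Delta\nu|\lesssim e/\omega,\qquad a^+=(N^\top+o(1))\,a+O(e/\omega). \tag{20}$$

*Moreover, with a constant $C_\tau$ that depends on $\tau$,*

$$\begin{aligned}s_1^+&\le(\kappa_{\rm F}+\tau)s_1+o(e),\\ s_2^+&\le C_\tau s_1+o(e),\\ s_3^+&\le(\kappa_{\rm H}+\tau)s_3+C_\tau(s_1+s_2)+o(e),\\ s_4^+&\le C_\tau(s_1+s_2+s_3)+o(e),\\ s_5^+&\le(\kappa_{\rm F}+\tau)s_5+C_\tau(s_1+s_2+s_3)+o(e).\end{aligned} \tag{21}$$

*Proof.* By (13a), $|\Delta y|\lesssim e$ and $|\Delta\nu|\le|\xi|+e\lesssim e/\omega$. Taylor's formula gives

$$g(y^+)=(I-g_zM^{-1})g-(g_zD-g_w)\Delta w+O(e^2),$$

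and the middle term is $O(e^2)$ as well. Inserting $\nabla_z\mathcal L(y,\lambda)=g_z(y^\star)^\top a+O(e)$ into (5c) gives the formula for $a^+$. This proves (20) and the first line of (21).

The second and fourth lines follow from (13a). The fifth follows from (5d) and (12).

For the third line, replace $u$ and $x$ in (13b) by their projections onto $\mathcal P$. With $\pi'=s_2+\pi$, the definition of $\kappa_{\rm H}$ gives

$$(s_3^+)^2\le\kappa_{\rm H}\,s_3^+s_3+C(s_3+\pi')\pi'.$$

Hence $s_3^+\le\kappa_{\rm H}s_3+\sqrt{C(s_3+\pi')\pi'}$, and Young's inequality finishes the proof. ∎

The lower bound on the rate needs one more fact. Its core is that a matrix has finitely many singular values relative to polyhedral cones, which is known for positive definite $B$; see [1, 16, 19]. We include a proof because our $B$ is positive only on $\mathcal P$.

LEMMA 7. *There is a finite set $\Sigma$ with the following property. If $\theta>0$, $\theta\notin\Sigma$, and $x,p\in\mathcal P$ satisfy $q(x)=q(p)=1$ and $p^\top Sx=\psi(x)\ge\theta$, then $\psi(p)>\theta$.*

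*Proof.* By symmetry of $S$, we have $\psi(p)\ge x^\top Sp\ge\theta$. The conclusion can thus fail only if $\psi(p)=\psi(x)=p^\top Sx=\theta$. Let $\Sigma$ be the set of $\theta>0$ for which such a pair exists.

For such a pair, $v\mapsto\theta q(v)-v^\top Sx$ is nonnegative on $\mathcal P$ and vanishes at $p$. Hence $Sx-\theta Bp$ is orthogonal to the face of $\mathcal P$ that contains $p$ in its relative interior. Likewise, $Sp-\theta Bx$ is orthogonal to the face of $x$.

If $(p',x',\theta')$ is another such triple with the same two faces, then

$$\theta\,(p'^\top Bp+x'^\top Bx)=p'^\top Sx+x'^\top Sp=\theta'\,(p'^\top Bp+x'^\top Bx).$$

Pairs with different values of $\theta$ are therefore orthogonal for the bilinear form $\operatorname{diag}(B,B)$. Each pair has the product $2$ with itself, so they are linearly independent. Thus each of the finitely many pairs of faces contributes at most $2n_w$ values to $\Sigma$. ∎

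**3.3. Local Contraction Theorem.** The *R-factor* of a sequence $X_k\to X_\infty$ is $\limsup_k|X_k-X_\infty|^{1/k}$.

THEOREM 8 (Local contraction at degenerate solutions). *Let Assumption 1 hold and consider Algorithm 1 in case (S) or (U). There is $\bar r>0$ such that the following statements hold for every $r\in(0,\bar r]$.*

*(i) A minimizing step exists at every $X$ sufficiently close to $X^\star$.*

*(ii) Let $\kappa^\star<1$ and let $\mathcal U$ be any neighborhood of $X^\star$. Every run that starts sufficiently close to $X^\star$ stays in $\mathcal U$ and converges to a point $X_\infty=(y^\star,\lambda_\infty,D^\star)$ with $\lambda_\infty\in\Lambda$. Moreover,*

$$\limsup_{k\to\infty}|X_k-X_\infty|^{1/k}\le\max\big(\kappa_{\rm F},\kappa_{\rm H}(\lambda_\infty)\big).$$

*(iii) Let $0<\theta<\kappa^\star<1$. There are starting points arbitrarily close to $X^\star$ from which every run of minimizing steps satisfies $\inf_k\theta^{-k}|y_k-y^\star|>0$.*

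*(iv) Let $\kappa^\star>1$. There is a neighborhood of $X^\star$, and there are starting points arbitrarily close to $X^\star$ from which every run of minimizing steps leaves it.*

*Proof.* Statement (i) is part of Lemma 5.

*Upper bound.* Fix $\theta_0\in(\kappa^\star,1)$, $\beta\in(0,1)$ and $\tau>0$ with $\kappa^\star+3\tau<\theta_0$. Let $V=\sum_{j=1}^5\gamma^js_j$, where $0<\gamma\le1$ and $4C_\tau\gamma\le\tau$. Then $V$ is comparable to $e$. The system (21) is triangular, so $V^+\le(\kappa^\star+2\tau)V+o(V)$. By Lemma 4 and (20), there is a ball around $X^\star$, contained in $\mathcal U$, on which

$$V^+\le\theta_0V,\qquad|\Delta\nu|\le Ce^{1-\beta},\qquad\|a^+\|\le\theta_0\|a\|+Ce^{1-\beta}.$$

Put $\vartheta=\theta_0^{1-\beta}\in(\theta_0,1)$. As long as $X_0,\dots,X_{k-1}$ lie in this ball, we obtain

$$e_k\lesssim\theta_0^ke_0,\qquad|\nu_k-\nu_{k-1}|\lesssim\vartheta^ke_0^{1-\beta},\qquad|a_k|\lesssim\vartheta^k\big(|a_0|+e_0^{1-\beta}\big), \tag{22}$$

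with constants independent of $k$. Summing the multiplier steps gives $|X_k-X^\star|\lesssim|X_0-X^\star|^{1-\beta}$. By induction, a run that starts close enough never leaves the ball.

By (22), the sequence $\nu_k$ is Cauchy, $\operatorname{dist}(\nu_k,\Lambda_\nu)\to0$ and $a_k\to0$. The run therefore converges to a point $X_\infty$ of the stated form, with R-factor at most $\vartheta$. By the choice of $\theta_0$ and $\beta$, the number $\vartheta$ can be made arbitrarily close to $\kappa^\star$, at the price of a smaller set of starting points.

If $X_0$ is close enough to $X^\star$, then Assumption 1 holds at $(y^\star,\lambda_\infty)$ and $\kappa(\lambda_\infty)<1$. Apply what we have just proved with $X_\infty$ as the reference point. Since $\Delta w_k\to0$, the late steps of the run are admissible for the radius belonging to $X_\infty$. The run also enters every neighborhood of $X_\infty$. Its R-factor is thus at most $\kappa(\lambda_\infty)$, which proves (ii).

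*Lower bound if $\kappa^\star=\kappa_{\rm F}\in(0,1)$.* Take $\theta_0\in(\kappa_{\rm F},1)$ with $\theta_0^2<\kappa_{\rm F}$. Choose $\theta_1<\kappa_{\rm F}$ larger than $\theta$, than $\theta_0^2$, and than the moduli of all nondominant eigenvalues of $N$.

Split $g=g'+g''$ along the real invariant subspaces of $N$ that belong to the dominant and to the remaining eigenvalues. In suitable norms, $\|Ng'\|\ge(\theta_1+\tau)\|g'\|$ and $\|Ng''\|\le(\theta_1-\tau)\|g''\|$ for some $\tau>0$. By (20), the quantity $\Gamma=\|g'\|-\|g''\|$ satisfies $\Gamma^+\ge\theta_1\Gamma-Ce^2$ near $X^\star$.

Start from $(w,\lambda,D)=(w^\star,\lambda^\star,D^\star)$, with $z$ chosen so that $g=g'\ne0$ is small. Then $\Gamma_0\gtrsim e_0$. By (22) and $\theta_0^2<\theta_1$,

$$\Gamma_k\ge\theta_1^k(\Gamma_0-Ce_0^2)\ge\tfrac12\theta_1^k\,\Gamma_0.$$

Since $|y_k-y^\star|\gtrsim\Gamma_k$, this proves (iii) in this case.

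*Instability if $\kappa_{\rm F}>1$.* Start from $(y^\star,\lambda^\star,D_0)$. At such a point $b=c=0$. By (16), (17) and (18), the only admissible step is $\Delta w=0$, $\Delta\nu=0$. Hence $(y,\lambda)$ does not move, and $D_k-D^\star=F^k(D_0-D^\star)$ as long as the run is near $X^\star$. This sequence is unbounded for suitable, arbitrarily small $D_0-D^\star$.

*Lower bound and instability if $\kappa_{\rm H}>\kappa_{\rm F}$.* Choose numbers with

$$\kappa_{\rm F}<\kappa_{\rm F}+\tau<\theta_1<\theta_2<\kappa_{\rm H},\qquad\theta_2\notin\Sigma.$$

Take $\theta_1>\theta$ for (iii) and $\theta_1>1$ for (iv). Fix $L\ge1$ with $(\theta_1-\kappa_{\rm F}-\tau)L>6C_\tau$. For $0<\chi\le1/L$, let $\mathcal G_\chi$ be the set of iterates with

$$s_3>0,\qquad\psi(\Pi_{\mathcal P}x)\ge\theta_2s_3,\qquad s_1\le\chi s_3,\qquad s_2\le L\chi s_3,\qquad s_4+s_5\le Ls_3.$$

On this set $e\lesssim s_3$, uniformly in $\chi$. We claim that for some $\chi$, every minimizing step from a point of $\mathcal G_\chi$ near $X^\star$ satisfies

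$$s_3^+\ge\theta_1s_3,\qquad\psi(\Pi_{\mathcal P}u)\ge\theta_2s_3^+. \tag{23}$$

Otherwise there is a sequence of counterexamples with $\chi\to0$ and $X\to X^\star$. Along it, $\pi/s_3\to0$ and $s_2/s_3\to0$. By (13a), a subsequence satisfies $x/s_3\to\bar x\in\mathcal P$ and $u/s_3\to\bar u\in\mathcal P$, where $q(\bar x)=1$ and $\psi(\bar x)\ge\theta_2$. Dividing (14) by $s_3^2$ and passing to the limit gives

$$\tfrac12q(\bar u)^2+\tfrac12\psi(\bar x)^2\le\bar u^\top S\bar x\le q(\bar u)\,\psi(\bar x).$$

It follows that $q(\bar u)=\psi(\bar x)>\theta_1$ and $\bar u^\top S\bar x=q(\bar u)\psi(\bar x)$. Lemma 7 with $p=\bar u/q(\bar u)$ yields $\psi(\bar u)>\theta_2q(\bar u)$. Both inequalities in (23), divided by $s_3$, thus hold strictly in the limit. This contradiction proves the claim.

Fix such a $\chi$. For $X\in\mathcal G_\chi$ close enough to $X^\star$, the system (21) gives

$$\begin{aligned}s_1^+&\le\big((\kappa_{\rm F}+\tau)\chi+o(1)\big)s_3\le\chi\,\theta_1s_3,\\ s_2^+&\le\big(C_\tau\chi+o(1)\big)s_3\le L\chi\,\theta_1s_3,\\ s_4^++s_5^+&\le\big((\kappa_{\rm F}+\tau)L+6C_\tau+o(1)\big)s_3\le L\,\theta_1s_3.\end{aligned}$$

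Together with (23), this shows that $X^+\in\mathcal G_\chi$.

The set $\mathcal G_\chi$ contains points arbitrarily close to $X^\star$. To find one, let $x$ be a small positive multiple of a maximizer of $\psi$ on $\{v\in\mathcal P:q(v)=1\}$. Then solve $g(z,w)=0$ for $z$, and take $(\lambda,D)=(\lambda^\star,D^\star)$.

From such a point, $s_3(X_k)\ge\theta_1^ks_3(X_0)$ as long as the run stays near $X^\star$. If $\kappa^\star<1$, it stays there by (ii), and (iii) follows from $|y_k-y^\star|\gtrsim s_3(X_k)$. If $\kappa^\star>1$, it must leave, which proves (iv). ∎

COROLLARY 9 (Exact rate). *Consider the setting of Theorem 8.*

*(a) If $\kappa^\star<1$, the supremum of the R-factors of all runs that start in a ball around $X^\star$ tends to $\kappa^\star$ as the ball shrinks.*

*(b) If $\tilde H=H$ and $\kappa_{\rm F}<1$, this supremum equals $\kappa_{\rm F}$ for every sufficiently small ball. The second order part of Assumption 1 is then just SOSC.*

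*(c) If $\mathcal C$ is a subspace, then $\kappa_{\rm H}=\rho(\tilde H_Z^{-1}H_Z-I)$.*

*Proof.* Part (a) follows from (ii), (iii) and the continuity of $\kappa(\lambda)$. In part (b), $\kappa(\lambda)=\kappa_{\rm F}$ for all $\lambda$ near $\lambda^\star$. In part (c), $\kappa_{\rm H}$ is the spectral norm of the symmetric matrix $I-\tilde H_Z^{-1/2}H_Z\tilde H_Z^{-1/2}$, which is similar to $I-\tilde H_Z^{-1}H_Z$. ∎

Since LICQ implies uniqueness of the multiplier, case (U) contains the convergence rate given by Theorem 2. The list of eigenvalues in [18, Theorem 7] has no counterpart in our setting, because the iteration need not be differentiable.

**3.4. The Examples Revisited.** In Examples A and B, Corollary 9(b) shows that the stabilized method converges locally, multipliers included, at the forward rate $1/2$.

In Example C, all unit vectors $p,p'\ge0$ satisfy

$$p^\top Sp'=\tfrac34(p_1p_2'+p_2p_1')-2p^\top p'\le\tfrac34,$$

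with equality for the two coordinate vectors. Hence $\kappa^\star=3/4$. This example also shows why (3) needs two different directions, since $p^\top Sp<0$ for every nonzero $p\ge0$.

For monotone rules, the conditions in Definition 3 cannot be weakened.

PROPOSITION 10. *Let $\varphi:(0,\infty)\to(0,\infty)$ be nondecreasing, and let $\varepsilon=\varphi(\sigma)$. Then Theorem 8(ii) holds for all problems that satisfy Assumption 1 if and only if $\varphi$ is slowly vanishing.*

*Proof.* Only necessity remains to be shown. In Example A, start from $w_0=0$, $\lambda_0=0$ and a small $z_0\ne0$. Then $w_k=0$ and $\sigma_k=2|z_k|=2^{1-k}|z_0|$. Condition (7) reads $\varepsilon\Delta\nu=z^+$, so

$$|\Delta\nu_k|=\frac{\sigma_k}{4\varphi(\sigma_k)}. \tag{24}$$

An R-factor of at most $1/2$ forces $\liminf_k\varphi(\sigma_k)^{1/k}\ge1$. For $\sigma\in[\sigma_{k+1},\sigma_k]$ and any $\beta>0$, monotonicity then gives $\sigma^\beta/\varphi(\sigma)\le\sigma_k^\beta/\varphi(\sigma_{k+1})\to0$.

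Next take $f=w^2/2$, $g=z$, $M=1$, the equality $h=w=0$, and $\tilde H=H$. Here $\kappa^\star=0$. With $D=0$, conditions (5a) and (7) give $w^+=-\nu^+$ and $\nu^+=\frac{\varepsilon}{1+\varepsilon}\nu$. If $\varphi$ does not tend to zero, then $\varphi\ge\varphi_0>0$. A run with small $\nu_0\ne0$ then has R-factor at least $\varphi_0/(1+\varphi_0)>0$, which contradicts (ii). ∎

In particular, the choice $\varphi(\sigma)=\sigma$ gives $|\Delta\nu_k|=1/4$ in (24) for all $k$, however close to the solution the run starts.

## 4. An Adjoint-Free Variant.

The multiplier $\mu$ enters the reduced gradient only through the identity

$$\tilde Z^\top\nabla_y\mathcal L=\tilde Z^\top(\nabla f+h_y^\top\nu)-(g_zD-g_w)^\top\mu, \tag{25}$$

which is noted in [18, Eq. (15)]. Its right-hand side needs only forward derivatives of $g$.

The adjoint-free scheme of [18] amounts to setting $\mu=0$ in (25). The term $(g_zD-g_w)^\top(\mu-\hat\mu)$ in the proof of Lemma 4 is then generally of first order, and an example in [18] shows that the rate can deteriorate. However, Lemma 4 only needs $\mu-\hat\mu$ to be small, and places no demand on how fast it decays. A slow update of $\mu$ from forward information is therefore sufficient.

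**4.1. Implementation.** In iteration $k$, let $j=1+(k\bmod n_z)$ and evaluate the single column $\ell_j=\partial g/\partial z_j$. Replace (5c) in Algorithm 1 by one step of Kaczmarz's method [13] for the equation $\nabla_z\mathcal L=0$:

$$\Delta\mu=-\frac{\ell_j}{|\ell_j|^2}\Big(\frac{\partial f}{\partial z_j}+\ell_j^\top\mu+\nu^\top\frac{\partial h}{\partial z_j}\Big). \tag{26}$$

By (25), the residual (6) and the subproblem need no adjoint derivative of $g$. Suppose that $\tilde H$ needs none either, as for a Gauss-Newton approximation [4]. Then the whole iteration is free of such derivatives and of solves with $M^\top$. The price is one extra directional derivative per iteration. Unlike the adjoint-free scheme of [18], the method must also be initialized with $\lambda$ close to $\lambda^\star$.

**4.2. Local Convergence Results.**

THEOREM 11. *Under Assumption 1, in case (S) or (U), Theorem 8 remains true when (5c) is replaced by (26), with one change. The bound on the R-factor in (ii) is asserted only for $(y_k,\nu_k,D_k)$.*

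*Proof.* The update of $\mu$ enters Lemmas 4 to 7 only through the formula for $a^+$ in (20). Let $P_j$ be the orthogonal projector onto the hyperplane normal to $\ell_j(y^\star)$. The bracket in (26) equals $\ell_j(y^\star)^\top a+O(e)$, so that formula becomes

$$a^+=P_ja+O(e/\omega).$$

Any product of $n_z$ cyclically consecutive projectors has spectral norm below one. Indeed, a vector whose length it preserves is orthogonal to all columns of the invertible matrix $g_z(y^\star)$. Hence, for some $\vartheta_1\in(0,1)$, the last estimate in (22) is replaced by

$$|a_k|\lesssim\vartheta_1^k|a_0|+\sum_{i<k}\vartheta_1^{k-1-i}e_i^{1-\beta},$$

whatever the initial value of $j$. The first two estimates in (22) are unchanged.

We again obtain $|X_k-X^\star|\lesssim|X_0-X^\star|^{1-\beta}$ and $a_k\to0$. The rest of the proof of (ii) applies to $(y_k,\nu_k,D_k)$. The proofs of (iii) and (iv) use the update of $\mu$ only through this stability, and through the fact that $\Delta\mu=0$ for the zero step at $(y^\star,\lambda^\star)$. This fact also holds for (26). ∎

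## 5. Conclusions.

The link that INIS creates between the forward solver and the optimizer extends to degenerate constraints. Under Assumption 1 and with a slowly vanishing stabilization, the number $\max(\kappa_{\rm F},\kappa_{\rm H})$ is the exact worst-case local R-linear rate when it is below one, and it implies instability when it is above one. If the multiplier is unique, no stabilization is needed. Given a good initial multiplier, the same primal rate is attained without adjoint derivatives of the forward problem. All results are local, and the borderline case $\kappa^\star=1$ is not decided.
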